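\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Nd}{Nd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\sm}{\setminus}

\title{Maximal identifiable classes of AMP chain graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Andersson--Madigan--Perlman (AMP) chain graph models whose chain components are unknown. Wang and Bhattacharyya showed that a linear Gaussian model of this kind can be recovered in polynomial time under three conditions on the determinants of its noise covariances.

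We prove the same conclusion under two strictly weaker conditions, which again involve only the noise. They admit no further weakening: every nonsingular Gaussian distribution is generated by exactly one model that satisfies them. The theorem also covers nonlinear additive noise models and, more generally, all positive densities with finite entropies. A variant of the conditions is invariant under a common rescaling of the variables. For Gaussian data we give a finite sample guarantee that depends only on the dimension and a separation margin.
\end{abstract}

\section{Introduction}

Chain graphs describe systems in which some dependencies are causal and others are symmetric. The variables $X=(X_v)_{v\in V}$, with $|V|=n$, are divided into \emph{chain components}. Undirected edges lie within components, and directed edges run acyclically between them. In the AMP interpretation \cite{AMP01}, each component $\tau$ obeys an equation
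\begin{equation}\label{eq:model}
X_\tau=f_\tau(X_{\Pa(\tau)})+Z_\tau,\qquad Z_\tau\sim N(0,\Sigma_\tau),\quad \Sigma_\tau\succ0,
\end{equation}
with independent noise vectors $Z_\tau$. For $u\in\tau$, there is an edge $v\to u$ when $(f_\tau)_u$ depends on $x_v$. For distinct $u,v\in\tau$, there is an edge $u-v$ when $(\Sigma_\tau^{-1})_{uv}\ne0$, and these edges connect $\tau$. The model is \emph{linear} if every $f_\tau$ is linear.

The distribution of $X$ does not in general determine the graph. The main theorem of Wang and Bhattacharyya \cite[Theorem 4.1]{WB21} identifies a linear model, including its components, under the following conditions.
\begin{itemize}
\item[(W1)] $\det\Cov(Z_S\mid Z_{\tau\sm S})<1$ for every component $\tau$ and every $\emptyset\ne S\subsetneq\tau$.
\item[(W2)] $\det\Sigma_\tau>1$ for every component $\tau$.
\item[(W3)] $\det\Sigma_\tau$ is non-decreasing along some topological order.
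\end{itemize}
Conditions (W1) and (W2) pull in opposite directions. If the noise of a component is a stationary Markov chain on $k$ vertices with a fixed correlation, they confine its variance to an interval of relative width $O(1/k)$. They also exclude every distribution whose covariance matrix has a principal minor at most $1$.

We ask how far these hypotheses can be relaxed. Our answer ranks components by a quantity that we call the \emph{level}. In the basic case where all principal minors of $\Sigma_\tau$ are at least $1$, the level of $\tau$ is the logarithm of the \emph{smallest} principal minor. We call $\tau$ \emph{tight} if only the full determinant attains this minimum. Condition (W1) says exactly that all components are tight. Our contributions are as follows.

\begin{enumerate}
\item[(i)] \textbf{Identifiability under weaker conditions.} The chain graph is identifiable, by a polynomial time algorithm, if:
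\begin{itemize}
\item[(a)] after conditioning on part of a component, the level of the remainder is at most that of the component, and is smaller if the remainder is tight;
\item[(b)] levels do not decrease along directed edges, and they increase along edges into components that are not tight.
\end{itemize}
These conditions are strictly weaker than (W1)--(W3). The functions $f_\tau$ may be nonlinear, a case that \cite{WB21} treats only for known components. See Theorem~\ref{thm:main} and Corollaries~\ref{cor:id} and~\ref{cor:wb}.

\item[(ii)] \textbf{No further weakening is possible.} Every $N(0,\Sigma)$ with $\Sigma\succ0$ is generated by exactly one linear model satisfying (a) and (b). Adding any other linear model to the class therefore destroys identifiability (Corollary~\ref{cor:max}).

\item[(iii)] \textbf{Finite samples.} If a Gaussian model satisfies the conditions with a margin $\gamma\le1$, then $O(n^2/\gamma^2)$ samples suffice to find its components and a topological order in polynomial time (Theorem~\ref{thm:sample}). No sparsity or condition number bound is assumed.
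\end{enumerate}

The general definition of the level has a parameter $\theta\in\mathbb R\cup\{\infty\}$, and each value gives a maximal identifiable class. The class for $\theta=0$ is the one just described, and contains that of \cite{WB21}. The class for $\theta=\infty$ is invariant under $X\mapsto cX$, and its sample bound is $O(n/\gamma^2)$.

\subsection{Technical Overview}

\paragraph{Replacing the determinant.}
Take three Gaussian variables with variances $10$ and pairwise correlations $1/2$. Given any one of them, the other two have variances $7.5$ and determinant $50$. Each variable can thus serve as the parent of the other two, and all three models satisfy (W2) and (W3). Proposition~\ref{prop:det} shows that this kind of failure is general, so one cannot simply delete (W1). Levels remove the ambiguity. The pair has level $\log7.5$, below the level $\log10$ of its proposed parent. All three models are rejected, and the undirected triangle remains.

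\paragraph{Finding the components.}
As in \cite{WB21}, we repeatedly select a set that minimizes a score, conditionally on the sets already selected. Under our conditions a selected set may be only a fragment of a component. However, once part of a component has been selected, condition (a) offers a further part whose score is at most the level of the component. Hence the running maximum of the scores rises precisely when all components of the current level have been used up.

\paragraph{Equal levels.}
The harder step is to separate components of the same level. This case includes all equal variance DAGs. Fragments of different components may then be interleaved, and a fragment may have the same score as a whole component. We show that tight components are always selected whole, and that a backward pass distinguishes them from fragments. The remaining components of that level are conditionally independent. A second argument shows that the output satisfies (a) and (b) for \emph{every} input distribution, which gives maximality.

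\subsection{Related Work}

For DAGs, identifiability from equal noise variances is due to Peters and B\"uhlmann \cite{PB14}. Orderings by conditional variance were developed in \cite{GH18,CDW19,Park20,GDA20}, and Gao and Aragam \cite{GA21} used conditional entropy for the same purpose. Our use of entropy follows theirs. The idea of finding unknown chain components by repeated submodular minimization is from \cite{WB21}.

Other work on chain graphs makes assumptions of a different kind. Pe\~na \cite{Pena18} studies equal error variances under faithfulness. Zhao, Zhang and Wang \cite{ZZW24} prove local identifiability from a sparse plus low rank decomposition of the precision matrix, and give a consistent estimator. Fang, Qiao and Wang \cite{FQW26} extend that approach to time series. Kawahara et al.\ \cite{KBSW10} use non-Gaussian noise to order unknown groups in linear models. Our identifiability is global, and it needs no faithfulness, sparsity or rank assumption. Maximal identifiable classes are not unique, and we do not claim that ours contain the classes of these papers.

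Our construction has combinatorial precedents. For $\theta=\infty$ it is the classical principal partition \cite{Fuj80,Fuj09} of the entropy function. For general $\theta$, the coarse grouping of variables by level is a Harder--Narasimhan filtration in the sense of Chen and Jeannin \cite{CJ23}. That filtration does not separate components of equal level. The additional ingredients here are a score that extends the conditions of \cite{WB21}, and a unique, efficiently computable refinement of the filtration into chain components. The proofs do not rely on either theory.

\section{Notations and Preliminaries}

\paragraph{Probability.}
We call $X$ \emph{regular} if it has a strictly positive density and every $X_S$ has finite differential entropy $h(X_S)$. We write $A\ci B\mid P$ when $X_A$ and $X_B$ are independent given $X_P$. We use the standard rules for this relation, including weak union and, since the density is positive, intersection \cite{Lau96}. Put $F(\emptyset)=0$ and, for disjoint $S$ and $P$,
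\[
F(S)=2h(X_S)-|S|\log(2\pi e),\qquad F(S\mid P)=F(S\cup P)-F(P).
\]
For Gaussian $X$, we have $F(S\mid P)=\log\det\Cov(X_S\mid X_P)$. The following fact restates the non-negativity of conditional mutual information.

\begin{fact}\label{fact:mi}
If $P\subseteq Q\subseteq V\sm S$, then $F(S\mid P)\ge F(S\mid Q)$, with equality if and only if $S\ci Q\sm P\mid P$. In particular, $F$ is submodular.
\end{fact}

For disjoint $R$ and $Q$, consider the function
\begin{equation}\label{eq:g}
g(A)=F(A\mid Q)+F(R\sm A\mid Q)-F(R\mid Q),\qquad A\subseteq R.
\end{equation}
It is non-negative, symmetric and submodular, so its zero sets form a Boolean algebra. We call the atoms of this algebra the \emph{pieces of $R$ given $Q$}. Given $Q$, each piece is independent of the rest of $R$. No piece splits into two conditionally independent parts, since each part would be a zero of $g$.

\paragraph{Chain Graphs.}
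We work with the part of a chain graph that records its components and their parents.

\begin{definition}
A \emph{component structure} for a regular $X$ is a partition of $V$ into components $\tau$, together with sets $\Pa(\tau)\subseteq V\sm\tau$, subject to the following requirements. Write $\sigma\to\tau$ if $\sigma$ meets $\Pa(\tau)$. This relation is acyclic. Moreover, if $\Nd(\tau)$ is the union of the components other than $\tau$ and its descendants, then:
\begin{itemize}
\item[(S1)] for $Q\subseteq\Nd(\tau)$, we have $\tau\ci\Nd(\tau)\sm Q\mid Q$ if and only if $\Pa(\tau)\subseteq Q$;
\item[(S2)] $\tau$ does not split into two non-empty parts that are independent given $\Pa(\tau)$.
\end{itemize}
\end{definition}

By an \emph{additive noise model} we mean \eqref{eq:model} with continuous $f_\tau$ and $\mathbb E\|X\|^2<\infty$. Such an $X$ is regular. Its density is a product of Gaussian densities, the second moments bound each $h(X_S)$ above, and $h(X_S)\ge\sum_\tau h(Z_\tau)-h(X_{V\sm S})$ bounds it below.

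The components and parent sets of such a model form a component structure. The ``if'' part of (S1) holds because $Z_\tau$ is independent of $X_{\Nd(\tau)}$. Conversely, the independence in (S1) makes $f_\tau(X_{\Pa(\tau)})=\mathbb E[X_\tau\mid X_{\Nd(\tau)}]$ almost surely a function of $X_Q$. By continuity and positivity, $f_\tau$ then depends on no coordinate outside $Q$. Finally, (S2) holds because the graph of $\Sigma_\tau^{-1}$ is connected.

\begin{lemma}\label{lem:order}
Let $X$ be regular, let $(\tau_1,\dots,\tau_m)$ be an ordered partition of $V$, and put $Q_i=\tau_1\cup\dots\cup\tau_{i-1}$. Suppose no $\tau_i$ splits into two non-empty parts that are independent given $Q_i$. Then exactly one component structure has $(\tau_1,\dots,\tau_m)$ as a topological order of its components. Its parent sets are
\begin{equation}\label{eq:pa}
\Pa(\tau_i)=\{v\in Q_i: F(\tau_i\mid Q_i\sm\{v\})>F(\tau_i\mid Q_i)\}.
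\end{equation}
\end{lemma}

\begin{proof}
Property (S1) forces \eqref{eq:pa}, which gives uniqueness. For existence, the sets $Q\subseteq Q_i$ with $\tau_i\ci Q_i\sm Q\mid Q$ are closed under supersets and intersections. So there is a least one, and it is \eqref{eq:pa}. The density then factors as $\prod_i p(x_{\tau_i}\mid x_{\Pa(\tau_i)})$. Integrating out the descendants of $\tau_i$ gives the ``if'' part of (S1). If a set $Q$ satisfies the independence in (S1), then so does $Q\cap\Pa(\tau_i)$ by intersection, and minimality gives $\Pa(\tau_i)\subseteq Q$. Property (S2) follows from the hypothesis.
\end{proof}

\paragraph{Scores and Levels.}
Fix $\theta\in\mathbb R\cup\{\infty\}$.

\begin{definition}
For a non-empty set $S$ disjoint from $P$, the \emph{score} and the \emph{level} of $S$ given $P$ are
\[
\rho(S\mid P)=\max\Big\{\frac{F(S\mid P)}{|S|},\ F(S\mid P)-(|S|-1)\theta\Big\},
\qquad
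\lambda(S\mid P)=\min_{\emptyset\ne T\subseteq S}\rho(T\mid P).
\]
For $\theta=\infty$ the second term of the maximum is omitted. The set $S$ is \emph{tight given $P$} if $\rho(T\mid P)>\rho(S\mid P)$ whenever $\emptyset\ne T\subsetneq S$.
\end{definition}

Equivalently, $\rho(S\mid P)$ is the unique $t$ with $F(S\mid P)=b_t(|S|)$, where
\[
b_t(k)=t+(k-1)\min\{t,\theta\}
\]
is strictly increasing in $t$. For $\theta=0$, the score equals $F(S\mid P)$ whenever the latter is non-negative. Singletons are always tight.

\begin{lemma}\label{lem:score}
\begin{itemize}
\item[(a)] If $P\subseteq Q\subseteq V\sm S$, then $\rho(S\mid P)\ge\rho(S\mid Q)$, with equality if and only if $S\ci Q\sm P\mid P$.
\item[(b)] If $S$ is tight given $P$ and $\emptyset\ne A\subsetneq S$, then $\rho(S\sm A\mid P\cup A)<\rho(S\mid P)$. Moreover, $A$ and $S\sm A$ are not independent given $P$.
\end{itemize}
\end{lemma}

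\begin{proof}
Part (a) follows from Fact~\ref{fact:mi}. For (b), let $t=\rho(S\mid P)$. Then $F(S\mid P)=b_t(|S|)$ and $F(A\mid P)>b_t(|A|)$. Subtracting gives
\[
F(S\sm A\mid P\cup A)<|S\sm A|\min\{t,\theta\}\le b_t(|S\sm A|).
\]
Thus $\rho(S\sm A\mid P\cup A)<t<\rho(S\sm A\mid P)$, and (a) rules out independence.
\end{proof}

For disjoint subsets $S,A$ of a component $\tau$, write $\rho_\tau(S\mid A)=\rho(S\mid\Pa(\tau)\cup A)$, and define $\lambda_\tau(S\mid A)$ in the same way. We omit $A$ when it is empty. By (S1),
\begin{equation}\label{eq:local}
\rho(S\mid Q\cup A)=\rho_\tau(S\mid A)\qquad\text{whenever }\Pa(\tau)\subseteq Q\subseteq\Nd(\tau).
\end{equation}
The \emph{level of $\tau$} is $\lambda_\tau=\lambda(\tau\mid\Pa(\tau))$, and $\tau$ is \emph{tight} if it is tight given $\Pa(\tau)$. In an additive noise model,
\[
F(S\mid\Pa(\tau)\cup A)=\log\det\Cov(Z_S\mid Z_A),
\]
so all of these notions depend on $\Sigma_\tau$ alone.

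\section{General Identifiability}\label{sec:main}

We now state our conditions precisely and show that each distribution has exactly one component structure satisfying them.

\begin{definition}
A component structure, or an additive noise model with that structure, is \emph{admissible} if:
\begin{itemize}
\item[(C1)] for every component $\tau$ and every $\emptyset\ne A\subsetneq\tau$, we have $\lambda_\tau(\tau\sm A\mid A)\le\lambda_\tau$, with strict inequality if $\tau\sm A$ is tight given $\Pa(\tau)\cup A$;
\item[(C2)] whenever $\sigma\to\tau$, we have $\lambda_\sigma\le\lambda_\tau$, with strict inequality if $\tau$ is not tight.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:score}(b), a tight component satisfies (C1) with all inequalities strict.

\begin{algorithm}[ht]
$P_0\leftarrow\emptyset$\;
\For{$j=1,2,\dots$, as long as $P_{j-1}\ne V$}{
$S_j\leftarrow$ an inclusion-minimal minimizer of $\rho(S\mid P_{j-1})$ over $\emptyset\ne S\subseteq V\sm P_{j-1}$\;
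$t_j\leftarrow\rho(S_j\mid P_{j-1})$ and $P_j\leftarrow P_{j-1}\cup S_j$\;
}
Divide the indices $j$ into \emph{layers}, the maximal intervals on which $\max_{i\le j}t_i$ is constant\;
\For{each layer $[a,b]$, from first to last}{
$t\leftarrow t_a$ and $R\leftarrow\emptyset$\;
\For{$j=b,b-1,\dots,a$}{
\leIf{$\rho(S_j\mid P_{j-1}\cup R)=t$}{mark $S_j$}{$R\leftarrow R\cup S_j$}
}
List the pieces of $R$ given $P_{a-1}$, and then the marked sets of the layer by increasing $j$\;
}
Return the listed sets, with parents given by \eqref{eq:pa}
\caption{Computing the admissible component structure.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For each $\theta\in\mathbb R\cup\{\infty\}$, every regular $X$ has exactly one admissible component structure. Algorithm~\ref{alg:main} returns it, however ties are broken. The algorithm can be implemented with polynomially many arithmetic operations and evaluations of $F$.
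\end{theorem}

Lemma~\ref{lem:unique} below gives uniqueness and Lemma~\ref{lem:exist} gives existence. The running time is treated at the end of the section.

We first record three properties of any run. Each $S_j$ is tight given $P_{j-1}$. In a layer with $t=t_a$, every $t_j$ is at most $t$, and $t$ strictly increases from one layer to the next. Finally, let $W_j$ be the set $P_{j-1}\cup R$ at the moment when $S_j$ is tested. Then
\begin{equation}\label{eq:mark}
S_j\text{ is marked}\ \Longrightarrow\ S_j\ci W_j\sm P_{j-1}\mid P_{j-1},\text{ and $S_j$ is tight given $W_j$ with score $t$.}
\end{equation}
Indeed, $t=\rho(S_j\mid W_j)\le t_j\le t$, so Lemma~\ref{lem:score}(a) gives the independence. Every subset of $S_j$ therefore has the same score given $W_j$ as given $P_{j-1}$.

Given an admissible structure, we sort its components by level. Within a level we put the non-tight components first, followed by the tight ones in a topological order. By (C2), this \emph{sorted order} is topological. Let $U_t$ and $U_{<t}$ be the unions of the components of level at most $t$ and less than $t$, respectively.

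\begin{lemma}\label{lem:bounds}
The following hold for an admissible structure and any $P\subsetneq V$.
\begin{itemize}
\item[(a)] Let $S$ be tight given $P$, let $\tau$ be the last component in the sorted order that meets $S$, and suppose $P\subseteq\Nd(\tau)$. Then $\rho(S\mid P)\ge\lambda_\tau$. Equality implies $S\subseteq\tau$. If $\tau$ is tight, equality implies $S=\tau$ and $\Pa(\tau)\subseteq P$.
\item[(b)] If $U_t\not\subseteq P$, then $\lambda(V\sm P\mid P)\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\tau$ is last, $S\sm\tau\subseteq\Nd(\tau)$. By Lemma~\ref{lem:score} and \eqref{eq:local},
\[
\rho(S\mid P)\ \ge\ \rho\big(S\cap\tau\mid P\cup(S\sm\tau)\big)\ \ge\ \rho\big(S\cap\tau\mid\Nd(\tau)\big)\ \ge\ \lambda_\tau .
\]
The first inequality is strict unless $S\subseteq\tau$. If $\tau$ is tight, the third is strict unless $\tau\subseteq S$. If $S=\tau$, then by (S1) the second is strict unless $\Pa(\tau)\subseteq P$.

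(b) Let $\tau$ be the first component not contained in $P$, and put $A=\tau\cap P$. Then $\lambda_\tau\le t$ and $\Pa(\tau)\cup A\subseteq P$. Hence
\[
\lambda(V\sm P\mid P)\le\lambda(\tau\sm A\mid P)\le\lambda_\tau(\tau\sm A\mid A)\le\lambda_\tau .
\]
The last step is (C1), or is an identity if $A=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:unique}
If $X$ has an admissible structure, then every run of Algorithm~\ref{alg:main} returns that structure.
\end{lemma}

\begin{proof}
\emph{Step 1: layers correspond to levels.}
Let $t$ be the level of some component, and suppose $U_{<t}\subseteq P_{j-1}\subsetneq U_t$. Lemma~\ref{lem:bounds}(b) gives $t_j\le t$. Let $\tau$ be the last component meeting $S_j$. If $\lambda_\tau>t$, then $P_{j-1}\subseteq U_t\subseteq\Nd(\tau)$, and Lemma~\ref{lem:bounds}(a) gives $t_j>t$, a contradiction. So $S_j\subseteq U_t$. If moreover $P_{j-1}=U_{<t}$, then $\lambda_\tau=t$ and $P_{j-1}\subseteq\Nd(\tau)$, so the same lemma gives $t_j=t$.

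By induction, the first loop exhausts the sets $U_t\sm U_{<t}$ in increasing order of $t$. Within each of them, the first score is $t$ and the later scores are at most $t$. These sets therefore correspond to the layers. Fix a level $t$ and its layer $[a,b]$. Let $L$ be the union of the non-tight components of level $t$. By (C2), their parents lie in $U_{<t}=P_{a-1}$.

\emph{Step 2: tight components are selected whole.}
We prove the following by induction on $j\in[a,b]$. If $S_j\not\subseteq L$, then $S_j$ is a tight component $\tau$ and $\Pa(\tau)\subseteq P_{j-1}\subseteq\Nd(\tau)$.

Suppose $S_j\not\subseteq L$. The last component $\tau$ meeting $S_j$ is then tight and has level $t$. By the induction hypothesis, any tight component of level $t$ that meets $P_{j-1}$ is contained in $P_{j-1}$, and so is its parent set. In particular, $\tau\cap P_{j-1}=\emptyset$.

Suppose a descendant of $\tau$ meets $P_{j-1}\subseteq U_t$. By (C2), every component on a directed path from $\tau$ to this descendant is tight and has level $t$. Following the path backwards shows that $\tau$ meets $P_{j-1}$, a contradiction. So $P_{j-1}\subseteq\Nd(\tau)$. Since $t_j\le t=\lambda_\tau$, Lemma~\ref{lem:bounds}(a) gives $S_j=\tau$ and $\Pa(\tau)\subseteq P_{j-1}$.

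\emph{Step 3: exactly the tight components are marked.}
We use downward induction on $j$. If the assertion holds for the larger indices of the layer, then $W_j=(P_{j-1}\cup L)\sm S_j$.

If $S_j$ is a tight component $\tau$, then $L\subseteq\Nd(\tau)$, so Step 2 gives $\Pa(\tau)\subseteq W_j\subseteq\Nd(\tau)$. By \eqref{eq:local}, $\rho(S_j\mid W_j)=t$, and $S_j$ is marked.

Otherwise $S_j\subseteq L$. Suppose that it is marked. Choose a component $\sigma$ meeting $S_j$, and put $B=\sigma\cap S_j$ and $A=\sigma\sm S_j$. Since $\Pa(\sigma)\cup A\subseteq W_j$, property \eqref{eq:mark} gives
\[
\rho_\sigma(T\mid A)\ge\rho(T\mid W_j)\ge t\qquad\text{for all }\emptyset\ne T\subseteq B,
\]
and the second inequality is strict unless $T=S_j$. On the other hand, $\lambda_\sigma(B\mid A)\le t$, by (C1) or because $A=\emptyset$. Hence $B=S_j$, and $B$ is tight given $\Pa(\sigma)\cup A$ with level exactly $t$. If $A=\emptyset$, this contradicts $\sigma\subseteq L$. If $A\ne\emptyset$, it contradicts (C1).

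\emph{Step 4: the other components are the pieces.}
By Step 3, the final value of $R$ is $L$. The components in $L$ have their parents in $P_{a-1}$, so they are mutually independent given $P_{a-1}$. Each is therefore a zero of the function \eqref{eq:g} with $Q=P_{a-1}$. By (S2), no zero of that function splits a component. So these components are the pieces of $R$.

The algorithm thus lists exactly the components. By Step 2 and (C2), it lists them in a topological order. Lemma~\ref{lem:order} shows that the parent sets are also correct.
\end{proof}

\begin{lemma}\label{lem:exist}
For every regular $X$, Algorithm~\ref{alg:main} returns an admissible component structure.
\end{lemma}

\begin{proof}
Fix a layer $[a,b]$. Put $t=t_a$ and $Q=P_{a-1}$, and let $R$ have its final value, so that $W_j=P_{j-1}\cup(R\sm S_j)$. We claim that for every non-empty $B\subseteq R$, with $D=Q\cup(R\sm B)$,
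\begin{equation}\label{eq:claim}
\lambda(B\mid D)\le t,\quad\text{with strict inequality if $B$ is tight given $D$.}
\end{equation}

Let $j$ be the first index for which $S_j$ meets $B$. This set is unmarked, so $S_j\subseteq R$. Put $D_i=P_i\cup(R\sm B)$ for $a-1\le i<j$, so that $D_{a-1}=D$. Consider $a\le i<j$. If $S_i$ is unmarked, then $D_i=D_{i-1}$. If $S_i$ is marked, then \eqref{eq:mark} and weak union give $S_i\ci B\mid D_{i-1}$. It follows that every subset of $B$ has the same score given $D$ as given $D_{j-1}$.

There is nothing to prove if $\lambda(B\mid D)<t$. Otherwise, let $T=S_j\cap B$. Lemma~\ref{lem:score} gives
\[
t\le\rho(T\mid D)=\rho(T\mid D_{j-1})\le\rho\big(T\mid P_{j-1}\cup(S_j\sm B)\big)\le t_j\le t .
\]
All these quantities are equal. Thus $\lambda(B\mid D)=t$, and $T=S_j$ by Lemma~\ref{lem:score}(b). If $B$ were tight given $D$, we would have $B=S_j$ and hence $D_{j-1}=W_j$. The display would then show that $S_j$ is marked, which is false. This proves \eqref{eq:claim}.

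Now consider the listed sets of this layer. A marked set $S_j$ is preceded in the list by exactly the vertices of $W_j$. By \eqref{eq:mark}, it is tight given these vertices, with level $t$. A piece $\sigma$ is preceded by $Q$ and some other pieces, and it is independent of those pieces given $Q$. By Lemma~\ref{lem:score}(b) and the definition of pieces, Lemma~\ref{lem:order} applies to the whole list. So the output is a component structure, and $\Pa(\sigma)\subseteq Q$ for each piece $\sigma$.

Marked sets are tight components, so they satisfy (C1). For a piece $\sigma$ and $A\subsetneq\sigma$, apply \eqref{eq:claim} to $B=\sigma\sm A$. Since $\sigma\ci R\sm\sigma\mid Q$, the scores of subsets of $B$ given $D$ equal their scores given $\Pa(\sigma)\cup A$. For $A\ne\emptyset$ this yields (C1), and for $A=\emptyset$ it yields $\lambda_\sigma\le t$. Also $\lambda_\sigma\ge t$, because $t_a$ is the minimum of $\rho(\cdot\mid Q)$.

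Every component of the layer therefore has level $t$, and levels are non-decreasing along the list. A non-tight component must be a piece, so its parents lie in earlier layers, which have smaller levels. This proves (C2).
\end{proof}

For chain graph models, the two halves of the theorem read as follows.

\begin{corollary}[Identifiability]\label{cor:id}
Fix $\theta$. Two admissible additive noise models with the same distribution have the same chain graph, the same functions $f_\tau$ and the same covariances $\Sigma_\tau$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, they have the same components and parent sets. Then $f_\tau$ is the unique continuous version of $\mathbb E[X_\tau\mid X_{\Pa(\tau)}]$, and $\Sigma_\tau$ is the residual covariance. These determine the edges.
\end{proof}

\begin{corollary}[Maximality]\label{cor:max}
Fix $\theta$. Every $N(0,\Sigma)$ with $\Sigma\succ0$ is generated by exactly one admissible linear model. Every linear model that is not admissible has the same distribution as an admissible one with a different chain graph.
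\end{corollary}

\begin{proof}
Take the admissible structure of $N(0,\Sigma)$, and regress each $X_\tau$ on $X_{\Pa(\tau)}$. By (S1), the residual vectors are independent and every parent has a non-zero coefficient vector. By (S2), the graph of each $\Sigma_\tau^{-1}$ is connected. This gives a linear model with the admissible structure, and it is unique by Corollary~\ref{cor:id}. The last assertion follows because the distribution and the chain graph together determine whether a model is admissible.
\end{proof}

\paragraph{Computational Efficiency.}
A submodular function can be minimized with polynomially many evaluations and arithmetic operations \cite{Sch00,IFF01}. We compute $\lambda(W\mid P)$ by Dinkelbach's iteration \cite{Din67}. Start with $t=\rho(W\mid P)$ and minimize $F(T\mid P)-b_t(|T|)$ over non-empty $T\subseteq W$. Since $b_t(k)$ is affine in $k$, this takes $|W|$ submodular minimizations, one for each element forced into $T$. If the minimum is $0$, then $\lambda(W\mid P)=t$. Otherwise the minimizer has a smaller score, and we repeat with that score. Each minimizer has the least score among sets of its size, so no size occurs in two improving steps. There are thus at most $n$ improving steps.

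To find an inclusion-minimal set of score at most $s$, start with $W=V\sm P$. Examine each $v$ once, and delete it if $W\ne\{v\}$ and $\lambda(W\sm\{v\}\mid P)\le s$. At the end, $W$ has level at most $s$ and no proper subset does, so $W$ is the required set. Finally, two vertices lie in different pieces exactly when \eqref{eq:g} has minimum $0$ over the sets that contain the first and omit the second. This is again a submodular minimization, and the proof of Theorem~\ref{thm:main} is complete. For Gaussian $X$, each evaluation of $F$ is a log-determinant.

\section{Identifiability under determinant conditions}

This section compares admissibility with (W1)--(W3). We write $K[S]$ for the principal submatrix of $K$ on $S$.

\begin{corollary}\label{cor:wb}
An additive noise model that satisfies (W1), (W3) and $\det\Sigma_\tau\ge1$ for all $\tau$ is admissible for $\theta=0$. In particular, Theorem~\ref{thm:main} implies \cite[Theorem 4.1]{WB21} and extends it to nonlinear models.
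\end{corollary}

\begin{proof}
For $\emptyset\ne T\subsetneq\tau$, condition (W1) with $S=\tau\sm T$ gives $\det\Sigma_\tau[T]>\det\Sigma_\tau\ge1$. Hence $\rho_\tau(T)=\log\det\Sigma_\tau[T]$ for all non-empty $T\subseteq\tau$. So $\tau$ is tight with level $\log\det\Sigma_\tau$. Tightness gives (C1), and (W3) gives (C2).
\end{proof}

The choice $\theta=\infty$ removes the threshold $1$ altogether.

\begin{corollary}\label{cor:free}
An additive noise model is admissible for $\theta=\infty$ if and only if $(\det\Sigma_\tau)^{1/|\tau|}$ is non-decreasing along directed edges and
\[
(\det\Sigma_\tau[S])^{1/|S|}>(\det\Sigma_\tau)^{1/|\tau|}\qquad\text{for all $\tau$ and all }\emptyset\ne S\subsetneq\tau .
\]
\end{corollary}

\begin{proof}
The display says that every component is tight, so the conditions are sufficient. Conversely, for $\theta=\infty$ the score of $S_j\cup S_{j+1}$ given $P_{j-1}$ is a weighted average of $t_j$ and $t_{j+1}$, and it is at least $t_j$. So the $t_j$ are non-decreasing, and they are constant on layers. Every $S_j$ is then marked, and every component of the admissible structure is tight.
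\end{proof}

The displayed condition follows from (W1) and (W2). The ordering condition differs from (W3) when components have different sizes.

\paragraph{Examples.}
The next two families satisfy (C1) for every $\theta$ and at every scale. A model built from them is admissible, whatever its functions $f_\tau$, as soon as its levels increase along directed edges.

\emph{Trees.} Let $\tau$ be a tree on $k\ge2$ vertices, and let $(\Sigma_\tau)_{uv}=s\,r^{\operatorname{dist}(u,v)}$ with $s>0$ and $0<|r|<1$. Then $\det\Sigma_\tau=s^k(1-r^2)^{k-1}$. Condition (W2), and condition (W1) with $|S|=k-1$, require
\[
(1-r^2)^{-1+1/k}<s<(1-r^2)^{-1}.
\]
In contrast, (C1) holds for all $s$. Put $\kappa=\log(s(1-r^2))$. Given a non-empty $T$, order the tree by distance from a root in $T$. The root has variance $s>e^\kappa$, and every other vertex has variance $e^\kappa$ given all its predecessors. Thus $\log\det\Sigma_\tau[T]>\kappa|T|$, and so $\lambda_\tau>\kappa$. If $\emptyset\ne A\subsetneq\tau$, some $v\notin A$ has a neighbor in $A$, and $\rho_\tau(\{v\}\mid A)\le\kappa$.

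\emph{Symmetric noise.} Let $\Sigma_\tau$ be invariant under a transitive group of permutations, as for equicorrelated or circulant noise. Apply Theorem~\ref{thm:main} to $N(0,\Sigma_\tau)$. By uniqueness, the union of the parentless components is invariant, so it is all of $\tau$. These components are mutually independent and the graph of $\Sigma_\tau^{-1}$ is connected, so there is only one. Its admissibility is (C1).

\medskip
We close the section by showing why the determinant had to be replaced. If components are ranked as in (W3), then allowing one noise covariance that violates (W1) can already destroy identifiability.

\begin{proposition}\label{prop:det}
Let $K\succ0$ have all principal minors greater than $1$, and let the graph of $K^{-1}$ be connected. Suppose some principal minor is smaller than $\det K$. Then there are two linear models with the same distribution and different components, both satisfying (W2) and (W3). Each has one component satisfying (W1) and one other component, whose noise covariance is $K$.
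\end{proposition}

\begin{proof}
Let $T$ be an inclusion-minimal non-empty minimizer of $\det K[T]$. Its complement $B$ is non-empty, and $K[T]$ satisfies (W1) and (W2). For small $r>0$, the matrix $K'=K[T]/(1-r^2)$ also satisfies them, and $\det K'<\det K$. For $Z\sim N(0,K)$, write $Z_B=MZ_T+E$ with $E$ independent of $Z_T$.

Let $Y,Y'$ be centered and jointly Gaussian, each with covariance $K'$, with cross-covariance $rK'$, and independent of $E$. Put $W=M(Y+Y')+E$. Given $Y'$, the vector $(Y,W)$ has covariance $K$. So $(Y,Y',W)$ is generated by a model whose first component is $Y'$ and whose second is $(Y,W)$. Exchanging $Y$ and $Y'$ gives the other model.
\end{proof}

\section{Recovery from finite samples}

Algorithm~\ref{alg:main} tests exact equalities, so we modify it for use with data. Let $X\sim N(0,\Sigma)$, equipped with its admissible structure. Call a set $P\ne V$ \emph{ancestral} if it is a union of components and contains their parents. A component outside $P$ is \emph{ready} if its parents lie in $P$. Put $t_P=\lambda(V\sm P\mid P)$. For ancestral $P$, Lemma~\ref{lem:bounds} shows that $t_P$ is the least level of a component outside $P$.

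\begin{definition}
The structure has \emph{margin} $\gamma>0$ if:
\begin{itemize}
\item[(M1)] $\lambda_\tau(\tau\sm A\mid A)\le\lambda_\tau-\gamma$ for all $\tau$ and all $\emptyset\ne A\subsetneq\tau$;
\item[(M2)] for every ancestral $P$, each set $S$ with $\rho(S\mid P)\le t_P+\gamma$ either lies in a ready component or has a proper subset whose score given $P$ is $t_P$.
\end{itemize}
\end{definition}

A positive margin exists whenever the inequalities in (C1) are all strict. This includes all linear models of Corollaries~\ref{cor:wb} and~\ref{cor:free}, even when levels coincide. To verify (M2), take $\gamma$ so small that it concerns only exact minimizers $S$. If no proper subset of $S$ is a minimizer, then $S$ is tight, and Lemma~\ref{lem:bounds}(a) places it in a component of level $t_P$. That component is ready, by the same lemma if it is tight and by (C2) if it is not.

Let $\hat\Sigma=N^{-1}\sum_{i=1}^N X^{(i)}X^{(i)\top}$ for $N\ge n$ independent samples. Let $\hat F,\hat\rho,\hat\lambda$ be the quantities associated with $N(0,\hat\Sigma)$.

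\begin{algorithm}[ht]
$\epsilon\leftarrow\gamma/10$ and $P\leftarrow\emptyset$\;
\While{$P\ne V$}{
$\hat t\leftarrow\hat\lambda(V\sm P\mid P)$\;
$C\leftarrow$ an inclusion-minimal non-empty subset of $V\sm P$ with $\hat\rho(C\mid P)\le\hat t+2\epsilon$\;
\While{$P\cup C\ne V$ and $\hat\lambda(V\sm(P\cup C)\mid P\cup C)<\hat t-2\epsilon$}{
Add to $C$ an inclusion-minimal minimizer of $\hat\rho(\cdot\mid P\cup C)$\;
}
Output $C$ and set $P\leftarrow P\cup C$\;
}
\caption{Learning the components and their order from samples, given $\gamma$.}\label{alg:sample}
\end{algorithm}

\begin{theorem}\label{thm:sample}
There is an absolute constant $c$ with the following property. Suppose the admissible structure of $N(0,\Sigma)$ has margin $\gamma\le1$, let $0<\delta<1$, and let
\[
N\ge\frac{c\,n\,(n+\log(1/\delta))}{\gamma^2}\quad\text{if }\theta\in\mathbb R,
\qquad
N\ge\frac{c\,(n+\log(1/\delta))}{\gamma^2}\quad\text{if }\theta=\infty .
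\]
With probability at least $1-\delta$, Algorithm~\ref{alg:sample} outputs the components in a topological order. It runs in polynomial time.
\end{theorem}

\begin{proof}
The running time follows from the procedures at the end of Section~\ref{sec:main}. We first prove correctness when $|\hat\rho(S\mid P)-\rho(S\mid P)|\le\epsilon$ for all $S$ and $P$.

Suppose the current $P$ is ancestral, and put $t=t_P$, so that $|\hat t-t|\le\epsilon$. The initial $C$ has $\rho(C\mid P)\le t+4\epsilon$. A proper subset with score $t$ would have estimated score at most $\hat t+2\epsilon$, contrary to the minimality of $C$. By (M2), $C$ lies in a ready component $\tau$, and therefore $\lambda_\tau\le t+4\epsilon$.

Suppose $C\subseteq\tau$ and the inner loop adds a set $T$. If $T\not\subseteq\tau$, then Lemma~\ref{lem:score}, applied to $N(0,\hat\Sigma)$, gives
\[
\hat\rho(T\mid P\cup C)\ge\hat\rho(T\sm\tau\mid P\cup\tau)\ge t_{P\cup\tau}-\epsilon\ge t-\epsilon\ge\hat t-2\epsilon .
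\]
This contradicts the loop condition, so $C$ stays inside $\tau$. As long as $C\ne\tau$, condition (M1) gives
\[
\hat\lambda(\tau\sm C\mid P\cup C)\le\lambda_\tau-\gamma+\epsilon\le t-5\epsilon<\hat t-2\epsilon,
\]
so the loop continues. It thus ends with $C=\tau$, and correctness follows by induction.

It remains to bound the errors. We use two standard estimates.
\begin{itemize}
\item With probability at least $1-2e^{-x}$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+\sqrt{2x}$ of $\sqrt N$ \cite[Theorem II.13]{DS01}.
\item With probability at least $1-2e^{-x}$, we have $|\chi^2_d-d|\le2\sqrt{dx}+2x$ \cite[Lemma 1]{LM00}.
\end{itemize}
Take $x=n+\log(4/\delta)$ and $\eta=8\sqrt{x/N}$, which is at most $1/2$ for large $c$. The first estimate gives
\[
(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma
\]
with probability at least $1-\delta/2$. These inequalities pass to principal submatrices and Schur complements. For $\theta=\infty$, every score therefore has error at most $-\log(1-\eta)\le2\eta$, which is at most $\epsilon$ for large $c$.

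For finite $\theta$, put $E_S=\Sigma[S]^{-1/2}\hat\Sigma[S]\Sigma[S]^{-1/2}-I$. Then $\|E_S\|\le\eta$ on the event above, and $N(\tr E_S+|S|)$ has the $\chi^2_{N|S|}$ distribution. Apply the second estimate to all non-empty $S$, with total failure probability at most $2^{n+1}e^{-x}\le\delta/2$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, we obtain
\[
|\hat F(S)-F(S)|\le|\tr E_S|+n\eta^2\le2\sqrt{nx/N}+66\,nx/N .
\]
For large $c$ this is at most $\epsilon/2$. The score $\rho(S\mid P)$ is a $1$-Lipschitz function of $F(S\cup P)-F(P)$, so every score has error at most $\epsilon$.
\end{proof}

\section{Conclusion}

Ranking chain components by level extends the identifiable class of Wang and Bhattacharyya to one that represents every Gaussian distribution exactly once, and recovery still takes polynomial time. Because the class fits every covariance matrix, admissibility and the choice of $\theta$ are modelling assumptions that Gaussian observational data cannot test. We have not shown that the sample bounds are optimal. It would also be useful to have finite sample guarantees for nonlinear models, where the entropies themselves must be estimated.

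\end{document}
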